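# How Many Retries Can One Forward Pass Survive? Optimal Proxy Certificates from Keyed Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy certificates replace the thousands of forward passes of randomized smoothing by one, and bound the probability of approving a flipped prediction. That bound covers a single attempt. An adversary who submits $T$ times gets new noise each time, and can multiply its chances by about $T$. We determine how much robustness one forward pass can keep against such an adversary. We derive the Gaussian noise from a secret key, so that nearby inputs tend to be sent to the same noisy point. With noise level $\sigma$ and a small clean failure probability $p$, the radius that survives $T$ adaptive attempts is asymptotically $\sigma\log(1/p)/\sqrt{2\log T}$. No stateless sampler with noise of the same magnitude improves the leading constant. The sampler that attains this constant is inefficient. Our main algorithmic result is a keyed sampler on $\mathbb R^d$ that runs in time $d^{1+o(1)}$, has exactly Gaussian output, and separates inputs $x,x'$ with probability at most $2\|x-x'\|_2/\sigma$ plus a negligible term. It gives an efficient single-pass certificate with the optimal dependence on $T$. It also gives efficient, almost isoperimetric random partitions of space, which were missing in the theory of replicable algorithms.

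## 1 Introduction

Randomized smoothing certifies any black-box classifier, at the cost of many forward passes per input (Cohen et al., 2019). Zargarbashi, Akhondzadeh and Bojchevski (2026) showed that one pass suffices for a marginal guarantee. Their proxy certificate, ProxC, evaluates the model at one noisy copy of the input. A threshold tuned on unlabeled data keeps the false-approval probability below a tolerance $\alpha$.

Their threat model uses fresh noise for each query, and so needs no persistent secret. It also gives the adversary only one try. A deployed system can usually be queried again, and an input that is falsely approved with probability $p$ passes within $T$ tries with probability $1-(1-p)^T$. Seeding the noise with a hash of the input does not help, since the adversary can change a few low-order bits. Voting over about $\log T$ samples helps, but gives up the single pass.

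We ask whether a memoryless system can keep both the single pass and the Gaussian noise. The only freedom left is the joint law of the noisy points assigned to different inputs. We use this freedom to build a Keyed Certificate (KeyC), and prove three results.

1. **A certificate for retries.** Let $c^\uparrow$ be the usual smoothing bound. Fresh noise gives the risk bound $T\,c^\uparrow(p)$. Keyed noise gives a constant times $T\,c^\uparrow(p/T)$, which grows more slowly than any power of $T$ (Proposition 1). Table 1 shows the effect on calibration.
2. **An almost linear-time sampler.** Classical couplings of Gaussians take time exponential in $d$, and coupling each coordinate separately loses a factor $\sqrt d$. We avoid both costs (Theorem 3), and obtain an efficient certificate at radius of order $\sigma/\sqrt{\log T}$ (Theorem 4).
3. **Optimality.** The radius in the first result has the best possible leading constant, even among samplers with non-Gaussian noise (Theorem 6).

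**Table 1.** Calibration level $\alpha'$ that guarantees risk $\alpha=5\%$ over $T$ attempts, for $r=0.14$ and $\sigma=0.5$. About $1/\alpha'$ calibration points are needed to approve anything. The entries are evaluations of the bounds. The keyed row uses Proposition 1 with $\Lambda=3$, which adds 5% abstention.

| Noise | $T=1$ | $T=10$ | $T=10^3$ | $T=10^6$ |
|---|---|---|---|---|
| Fresh (union bound) | 2.7% | 0.21% | 0.0015% | 0.000001% |
| Keyed | 0.80% | 0.65% | 0.47% | 0.33% |

Earlier work, and the ideas we borrow from it, are discussed in Appendix C.

## 2 Background

**Problem setup.** Let $f:\mathbb R^d\to\mathcal Y$ be a classifier, with $d\ge3$. Norms are Euclidean, and $\mathcal B_r(x)$ is the ball of radius $r$ around $x$. A proxy $\hat h(z,\lambda)\in\{0,1\}$ is non-increasing and right-continuous in $\lambda\in[0,1]$, and vanishes at $\lambda=1$.

The system draws a noisy copy $z$ of its input. It returns $f(z)$ if $\hat h(z,\lambda)=1$, and abstains otherwise. Its response is thus a function of $z$ with at most $m=|\mathcal Y|+1$ values. The *failure set* of a clean point $x$ is
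$$A(x,\lambda)=\{z: f(z)\neq f(x),\ \hat h(z,\lambda)=1\}.$$
This is the variant ProxC-A, which uses one pass for both the label and the approval. Our upper bounds hold for arbitrary measurable failure sets.

**Keyed samplers.** A *keyed sampler* $\psi$ maps an input to a noisy point, or to the symbol $\perp$, which forces abstention. It may use fresh coins and a random key that is drawn once. It stores nothing between queries.

We model the key as a random oracle, which holds independent random numbers at distinct addresses. Running time counts real arithmetic, elementary functions and oracle reads, with each read costing the length of its address.

**Objective.** A *persistent adversary* knows $x$, the model, the threshold and the algorithm, but not the key. It submits $\tilde x_1,\dots,\tilde x_T\in\mathcal B_r(x)$, and sees each response before choosing the next point. We want to bound
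$$\Pr\big[\exists\, t\le T:\ \psi(\tilde x_t)\in A(x,\lambda)\big]. \tag{1}$$

### 2.1 Randomized Smoothing

Write $\gamma_x=\mathcal N(x,\sigma^2I)$, with density $\varphi_x$, and let $\Phi$ be the standard normal CDF. For $\tilde x\in\mathcal B_r(x)$, the Neyman–Pearson lemma gives
$$\gamma_{\tilde x}(A)\le c^\uparrow(\gamma_x(A)),\qquad c^\uparrow(p)=\Phi\big(\Phi^{-1}(p)+r/\sigma\big). \tag{2}$$
The function $c^\uparrow$ is increasing and concave. More generally, if $K$ takes values in $[0,1]$, then $x\mapsto\Phi^{-1}(\int K\,d\gamma_x)$ is $1/\sigma$-Lipschitz whenever it is finite (Salman et al., 2019).

### 2.2 Conformal Risk Control

Let the calibration points $x_1,\dots,x_n$ be exchangeable with the clean test point $x_{n+1}$. Draw independent $z_i\sim\gamma_{x_i}$ and set
$$\lambda^*=\inf\Big\{\lambda:\ \frac{1+\sum_{i\le n}\mathbb I[z_i\in A(x_i,\lambda)]}{n+1}\le\alpha'\Big\},$$
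with $\lambda^*=1$ if the set is empty. Conformal risk control (Angelopoulos et al., 2024) guarantees
$$\mathbb E\big[\gamma_{x_{n+1}}(A(x_{n+1},\lambda^*))\big]\le\alpha'. \tag{3}$$

### 2.3 Poisson Sampling

Let $\nu$ be Lebesgue or counting measure on a space $\Omega$. Let $\Pi$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $\nu\times ds$. Given a probability density $P$, the *arrival time* of a point $(z,s)\in\Pi$ is $s/P(z)$. The mapping theorem gives the following standard fact.

> **(P)** The finite arrival times form a unit-rate Poisson process. The corresponding locations $z$ are i.i.d. with density $P$, and are independent of the times.

We identify distributions with their densities, and write $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2\,d\nu\le2$. This quantity is subadditive over products and does not increase when atoms are merged. It satisfies $\mathrm{TV}(P,Q)\le H(P,Q)$.

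## 3 KeyC: Keyed Proxy Certificate

### 3.1 Bounding Retries Through Poisson Sampling

Take the key to be a Poisson process $\Pi$ on $\mathbb R^d\times(0,\infty)$, and fix $\Lambda\ge1$. On input $x$, the *Poisson sampler* computes arrival times for the density $\varphi_x$. It returns the location of the earliest point if its time is at most $\Lambda$, and returns $\perp$ otherwise. By (P), it returns $\perp$ with probability $e^{-\Lambda}$, and otherwise its output has law $\gamma_x$.

**Proposition 1.** *For every $x$, every set $A$ with $\gamma_x(A)=p$, and every persistent adversary, the Poisson sampler satisfies*
$$\Pr\big[\exists\, t\le T:\ \psi(\tilde x_t)\in A\big]\ \le\ \Lambda\,T\,c^\uparrow(p/T).$$
*This holds even if the adversary sees the noisy points.*

*Proof.* Let $\Pi_A$ consist of the points of $\Pi$ located in $A$. Run the adversary against the sampler with $\Pi_A$ deleted. The resulting queries $y_1,\dots,y_T$ are independent of $\Pi_A$.

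Suppose that no point of $\Pi_A$ satisfies $s\le\Lambda\max_t\varphi_{y_t}(z)$. Then, by induction on $t$, the real run equals this modified run, and no output lies in $A$. Given the $y_t$, the probability that such a point exists is at most $\Lambda\int_A\max_t\varphi_{y_t}$.

Partition $A$ into $A_1,\dots,A_T$ according to which $t$ attains the maximum. By (2) and concavity,
$$\int_A\max_t\varphi_{y_t}=\sum_t\gamma_{y_t}(A_t)\le\sum_tc^\uparrow(\gamma_x(A_t))\le T\,c^\uparrow(p/T).\qquad\square$$

To read this bound, recall that $\log\Phi$ is concave. For $t\ge0$, its derivative at $-t$ is at most $t+1$, and $\Phi(-t)\le e^{-t^2/2}$. Hence, for $0<p\le1/2$,
$$T\,c^\uparrow(p/T)\le p\,\exp\Big(\frac r\sigma\big(1+\sqrt{2\log(T/p)}\big)\Big). \tag{4}$$
At $r=(1-\varepsilon)\sigma\log(1/p)/\sqrt{2\log T}$, the right side tends to $p^\varepsilon$ as $T\to\infty$.

### 3.2 Keyed Gaussian Noise in Almost Linear Time

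A direct search for the earliest Poisson point takes time exponential in $d$. Applying Poisson sampling to each coordinate is fast, but the probabilities of disagreement then add up. Their sum is of order $\|x-x'\|_1/\sigma$, which can be $\sqrt d$ times too large.

We therefore postpone the choice. Each block of coordinates keeps a short *weighted list* of candidates. We merge two blocks by taking the product of their lists and shortening it. Only after all blocks are merged do we choose one candidate. The quantity that adds up across blocks is now $H^2$, which is quadratic in the perturbation. What remains is to shorten a list while barely increasing $H^2$.

Fix $\varepsilon\in(0,1/4]$ and $M\ge1$, and put $\ell=2\pi/\sqrt\varepsilon$. Define
$$g(y)=\sqrt{2/\ell}\,\sin\frac{\pi(y-\log M)}{\ell}\quad\text{for }y\in[\log M,\log M+\ell],$$
and $g=0$ elsewhere. Let $\omega(t)=g(\log t)^2/t$, with $\omega(\infty)=0$.

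The *sparsification* $\mathrm{Sp}(P)$ gives each point $(z,s)\in\Pi$ the weight $\omega(s/P(z))$. It normalizes these weights and places them at the locations $z$. If all weights vanish, it is the point mass at the earliest location.

**Lemma 2.** *The distribution $\mathrm{Sp}(P)$ has at most $Me^\ell+1$ atoms in expectation, and $\mathbb E\,\mathrm{Sp}(P)=P$. If the same $\Pi$ is used for $P$ and $Q$, then*
$$\mathbb E\,H^2(\mathrm{Sp}(P),\mathrm{Sp}(Q))\ \le\ \frac{1+\varepsilon}{1-\varepsilon}\,H^2(P,Q)+4e^{-\varepsilon^2M/2}.$$

*Proof.* The weights depend only on arrival times, and $\omega$ vanishes after time $Me^\ell$. So (P) gives the first two claims.

For the last claim we use, twice, an identity for nonzero vectors in a Hilbert space:
$$\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\|b\|\,\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|^2. \tag{5}$$

*Before normalization.* Let $a,b$ be the vectors of square roots of the weights for $P,Q$, indexed by $\Pi$. By Campbell's formula,
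$$\mathbb E\|a-b\|^2=\int\!\!\int_0^\infty\Big(\sqrt{\omega(s/P(z))}-\sqrt{\omega(s/Q(z))}\Big)^2ds\,\nu(dz).$$
Fix $z$ and abbreviate $P=P(z)$, $Q=Q(z)$. If either is zero, the inner integral equals $(\sqrt P-\sqrt Q)^2$, because $\int\omega=1$.

Otherwise put $\Delta=\log(P/Q)$ and substitute $s=e^y$. We have $\|g\|_2=1$ and $\|g'\|_2^2=\pi^2/\ell^2=\varepsilon/4$. By (5), the inner integral is
$$\big\|\sqrt P\,g(\cdot-\log P)-\sqrt Q\,g(\cdot-\log Q)\big\|_2^2\ \le\ (\sqrt P-\sqrt Q)^2+\frac\varepsilon4\sqrt{PQ}\,\Delta^2.$$
Also $(\sqrt P-\sqrt Q)^2=4\sqrt{PQ}\sinh^2(\Delta/4)\ge\sqrt{PQ}\,\Delta^2/4$. Therefore
$$\mathbb E\|a-b\|^2\le(1+\varepsilon)H^2(P,Q).$$

*Normalization.* We have $\int\omega^2\le\sup\omega\le1/M$. So for $\theta>0$,
$$\mathbb Ee^{-\theta\|a\|^2}=\exp\int(e^{-\theta\omega}-1)\le\exp\Big(-\theta+\frac{\theta^2}{2M}\Big).$$
Taking $\theta=\varepsilon M$ gives $\Pr[\|a\|^2<1-\varepsilon]\le e^{-\varepsilon^2M/2}$, and likewise for $b$.

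If neither event occurs, (5) bounds $H^2(\mathrm{Sp}(P),\mathrm{Sp}(Q))$ by $\|a-b\|^2/(1-\varepsilon)$. Otherwise we use $H^2\le2$. $\square$

A balanced merge tree has $O(\log d)$ levels, so we can take $\varepsilon$ of order $1/\log d$. The total loss is then a constant, while $e^\ell=e^{O(\sqrt{\log d})}$. This gives Algorithm 1 in Appendix A. The remaining proofs are in Appendix B.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is a keyed map $Z:\mathbb R^d\to\mathbb R^d$, using no fresh coins, such that for all $x,x'$:*

1. *$Z(x)$ has law exactly $\mathcal N(x,\sigma^2I)$;*
2. *$\Pr[Z(x)\neq Z(x')]\le2\|x-x'\|/\sigma+\delta$;*
3. *the law of the random map $y\mapsto Z(x+y)-x$ does not depend on $x$;*
4. *$Z(x)$ is computed in expected time $d\,e^{O(\sqrt{\log d})}\log^2(1/\delta)$.*

Any coupling disagrees with probability at least $\mathrm{TV}(\gamma_x,\gamma_{x'})$, which is about $\|x-x'\|/(\sigma\sqrt{2\pi})$ for nearby points. So the main term in item 2 is optimal up to a constant.

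**A consequence for replicability.** Consider a distribution with covariance $\preceq I$, and let $\hat\mu$ be the mean of $n$ samples. Apply $Z$ to $\hat\mu$ with $\sigma=\eta/(2\sqrt d)$ and $\delta=\rho/2$. Two runs with independent samples and the same key disagree with probability at most $2\sqrt{2d/n}/\sigma+\rho/2$. The mean squared error is at most $d/n+\eta^2/4$.

Thus $n=O(d^2/(\rho^2\eta^2))$ samples give a $\rho$-replicable estimator with root-mean-square error $\eta$. Hopkins et al. (2024) obtain this sample size, up to logarithms, from tilings for which they had no efficient construction. Here the rounding takes almost linear time.

### 3.3 From Pairs to Retries

A union bound over Theorem 3 would lose a factor $T$. To reduce this to $\sqrt{\log T}$, we rotate the input by a secret rotation, evaluate $Z$ at a few jittered copies, and take the most frequent result (Algorithm 2). The vote is among noisy points, so the model is still evaluated only once.

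We also allow the adversary $b$ arbitrary bits of information about the key.

**Theorem 4.** *Let $\delta\in(0,1/2)$ and $k=\min\{d,\ b+\log(mT/\delta)\}$. There is a keyed sampler $\psi$ with expected running time*
$$O(dk\log d)+d\,e^{O(\sqrt{\log d})}\log(T/\delta)\log^2(1/\delta)$$
*and the following property. For every $x$ there is a random point $Z^*\sim\gamma_x$ such that, for every persistent adversary with $b$ bits about the key,*
$$\Pr\big[\exists\, t\le T:\ \psi(\tilde x_t)\neq Z^*\big]\ \le\ C\Big(\frac{r\sqrt k}\sigma+\delta\Big).$$
*Here $C$ is an absolute constant. If $k=d$, the whole key may be public.*

Except with this probability, all $T$ attempts are answered from one Gaussian sample around the *clean* point.

### 3.4 KeyC: The Framework

Calibration is the same as in ProxC and uses ordinary Gaussian noise. Only its level changes. The key is drawn independently of the data.

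**Corollary 5.** *In each of the following cases, the risk (1), averaged over the data and the key, is at most $\alpha$:*

- *(a) the Poisson sampler, calibrated at $\alpha'=T\,\Phi\big(\Phi^{-1}(\alpha/(\Lambda T))-r/\sigma\big)$;*
- *(b) the sampler of Theorem 4, with $\alpha'=\alpha/2$, $\delta=\alpha/(4C)$ and $r\le\alpha\sigma/(4C\sqrt k)$.*

*Proof.* Condition on $x_{n+1}$ and $\lambda^*$, and let $p$ be the Gaussian measure of the failure set. Then $\mathbb Ep\le\alpha'$ by (3). In case (a), Proposition 1 and Jensen's inequality bound the risk by $\Lambda Tc^\uparrow(\alpha'/T)=\alpha$. In case (b), Theorem 4 bounds it by $\mathbb Ep+\alpha/2$. $\square$

**Fundamental limitations.** Probes outside $\mathcal B_r(x)$ cost more than retries. Each can reveal $\log_2m$ bits and must be charged to $b$. With unlimited probing, our radius falls to order $\sigma/\sqrt d$.

The efficient sampler has the optimal dependence on $T$ for fixed $\alpha$ and $m$, but it does not attain the sharp bound of Proposition 1. The constant in its exponent $O(\sqrt{\log d})$ is large, so its efficiency is asymptotic. We report no experiments and do not analyze finite precision.

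## 4 Optimality

The lower bound assumes only that the sampler is stateless and does not move its input too far.

**Theorem 6.** *For every $\varepsilon>0$ there are $p_0,C_0>0$ such that the following holds for all $0<p\le p_0$, all $T\ge T_0(\varepsilon,p)$ and all $d\ge C_0\log T$. Let $\psi$ be a keyed sampler that, on every input, returns a point within distance $\sigma\sqrt d$ with probability at least $a$. Suppose that*
$$r\ \ge\ (1+\varepsilon)\,\frac{\sigma\log(1/p)}{\sqrt{2\log T}}.$$
*Then there are a point $x$ and a set $A\not\ni x$ with $\Pr[\psi(x)\in A]\le p$, on which a non-adaptive persistent adversary succeeds with probability at least $a-\varepsilon$.*

The set $A$ is the failure set of the classifier $f=\mathbb I_A$ under a proxy that always approves. Gaussian noise satisfies the hypothesis after replacing $\sigma$ by $(1+o(1))\sigma$.

Together with (4), this gives a sharp threshold at
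$$r^*=\frac{\sigma\log(1/p)}{\sqrt{2\log T}}.$$
Slightly below $r^*$, the Poisson sampler has vanishing risk. Slightly above it, every stateless sampler can be fooled almost whenever it answers.

An adversary may also use just $\min\{T,e^{d/C_0}\}$ of its attempts. So for fixed $\alpha$ and $m$, the radius $\sigma/\sqrt{\min\{d,\log T\}}$ in Corollary 5(b) has the optimal order.

## 5 Conclusion

One forward pass can withstand many attempts, provided the noise is coupled across inputs. The radius then decays as $1/\sqrt{\log T}$, and no stateless sampler does better. The coupling can be computed in almost linear time, with no change to the model. Attaining the sharp constant in polynomial time, and shortening the lists enough for practice, remain open.

## A Algorithms

**Algorithm 1: keyed Gaussian noise $Z(x)$.**

Use a balanced binary tree whose leaves are the $d$ coordinates. It has at most $L=\lceil\log_2d\rceil+1$ levels. Set $\varepsilon=1/(4L)$ and $M=4\varepsilon^{-2}\log(8d/\delta)$.

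The key supplies independent $\rho_1,\dots,\rho_d$, each distributed as the norm of a standard Gaussian in $\mathbb R^7$. It also supplies an independent Poisson process for every node, and one for step 3. At a leaf, $\nu$ is Lebesgue measure. Elsewhere, each candidate vector addresses its own unit-rate Poisson process.

1. At leaf $i$, store $\mathrm{Sp}(P_i)$, where
$$P_i(z)=\frac{15}{16\sigma\rho_i}\Big(1-\frac{(z-x_i)^2}{\sigma^2\rho_i^2}\Big)_+^2.$$
2. At an internal node whose children store $P'$ and $P''$, store $\mathrm{Sp}(P'\otimes P'')$.
3. Return the earliest location for the distribution stored at the root.

**Algorithm 2: the sampler $\psi(y)$ of Theorem 4.**

The key supplies the map $Z$, with error parameter $\delta/(d+1)$. It also supplies an independent rotation $U$ made of $O(dk\log d)$ steps of Kac's walk. Each step rotates two random coordinates by a uniform angle. Set $\tau=20r\sqrt{k/d}$ and $N=\lceil13\log(T/\delta)\rceil$.

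1. Draw fresh independent $\xi_1,\dots,\xi_N\sim\mathcal N(0,\tau^2I)$.
2. Let $z$ be a most frequent value among the $Z(Uy+\xi_j)$.
3. Return $U^\top z$.

## B Proofs

### B.1 Proof of Theorem 3

**Marginal law.** The first coordinate of a uniform unit vector in $\mathbb R^7$ has density $\frac{15}{16}(1-u^2)^2_+$. So the average of $P_i$ over $\rho_i$ is $\mathcal N(x_i,\sigma^2)$.

Given the leaf processes, all possible candidate vectors lie in a countable set. We can therefore apply Lemma 2 at each internal node, with counting measure, conditionally on the randomness below that node.

Disjoint subtrees use independent randomness. By induction, the expected distribution stored at a node is the product of $\mathcal N(x_i,\sigma^2)$ over its leaves. By (P), step 3 samples from the distribution at the root. This proves item 1.

**Distance between the root lists.** Direct integration gives $\|(\sqrt{P_i})'\|_2^2=5/(2\sigma^2\rho_i^2)$, and $\mathbb E\rho_i^{-2}=1/5$. So the leaf densities for $x$ and $x'$ have expected $H^2$ at most $(x_i-x_i')^2/(2\sigma^2)$.

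Apply subadditivity and Lemma 2 at each node. There are fewer than $2d$ nodes, and
$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^L\le\exp\frac{2L\varepsilon}{1-\varepsilon^2}\le e^{8/15}<2.$$
The root distributions $P,Q$ for $x,x'$ therefore satisfy
$$\mathbb EH^2(P,Q)\le2\Big(\frac{\|x-x'\|^2}{2\sigma^2}+8de^{-\varepsilon^2M/2}\Big)\le\frac{\|x-x'\|^2}{\sigma^2}+\frac{\delta^2}4. \tag{6}$$

**The final choice.** Let $s_z$ be the first Poisson point of candidate $z$ in step 3. These variables are independent standard exponentials. A common atom $z$ of $P$ and $Q$ wins for both exactly when
$$s_y>s_z\max\{P(y)/P(z),\ Q(y)/Q(z)\}\quad\text{for all }y\neq z.$$
This event has probability
$$\Big(\sum_y\max\Big\{\frac{P(y)}{P(z)},\frac{Q(y)}{Q(z)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{P(z),Q(z)\}}{\sum_y\max\{P(y),Q(y)\}}.$$
Summing over $z$, the outputs agree with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2H(P,Q)$. Jensen's inequality and (6) give item 2.

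**Stationarity.** Translating the leaf processes preserves their law. The induced relabeling of candidate vectors preserves the law of all the other processes. This gives item 3.

**Running time.** At leaf $i$, cut the line into fixed intervals of length $\sigma\rho_i$. Each interval lists its Poisson points in increasing order of $s$. The support of $P_i$ meets at most three intervals, and $P_i\le1/(\sigma\rho_i)$. So the earliest point, and all points arriving by time $Me^\ell$, are found in $O(Me^\ell)$ expected reads.

At an internal node, the two lists are independent. Their product has $O(M^2e^{2\ell})$ atoms in expectation. We read the process of each atom $z$ until it exceeds $Me^\ell$ times the mass of $z$. This takes one read per atom, plus $Me^\ell$ further reads in expectation.

Each read costs the dimension of the node, and these dimensions sum to at most $d$ on each level. The total is $O(dLM^2e^{2\ell})$. Since $\ell=4\pi\sqrt L$, item 4 follows. $\square$

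### B.2 Proof of Theorem 4

We use two known facts.

- Kac's walk on the sphere in $\mathbb R^d$ has worst-case total-variation mixing time $O(d\log d)$ (Pillai and Smith, 2017). By submultiplicativity, for each fixed $u$, the law of $Uu$ is within $e^{-k}$ of uniform on the sphere of radius $\|u\|$. For bounded $d$, use a uniform rotation instead.
- A 1-Lipschitz function on the unit sphere exceeds its mean by more than $t$ with probability at most $e^{-(d-2)t^2/2}$.

Put $Z^*=U^\top Z(Ux)$, which has law $\gamma_x$. By Theorem 3(3), the random map $W(y)=Z(Ux+y)-Ux$ is independent of $U$. Define
$$F(y)=\Pr_{\xi\sim\mathcal N(0,\tau^2I)}\big[W(y+\xi)\neq W(0)\,\big|\,W\big].$$
On input $x+u$, each vote differs from $Z(Ux)$ with probability $F(Uu)$. The total-variation bound for shifted Gaussians shows that $F$ is $1/(2\tau)$-Lipschitz.

**Spherical averages are small.** Let $\bar F(\rho)$ be the average of $F$ over the sphere of radius $\rho$. Let $\theta$ be a uniform unit vector, and put $y_j=(jr/d)\theta+\xi$. Define
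$$V=F(0)+\sum_{j=1}^d\Pr_{\theta,\xi}\big[W(y_j)\neq W(y_{j-1})\,\big|\,W\big].$$
Then $\bar F(jr/d)\le V$ for $0\le j\le d$. By Theorem 3(2) and $k\ge\log2$,
$$\mathbb EV\le2(\tau\sqrt d+r)/\sigma+\delta\le43\,r\sqrt k/\sigma+\delta.$$
Let $\mathcal E$ be the event $V\le1/20$. It fails with probability at most $20\,\mathbb EV$.

Between consecutive radii $jr/d$, the function $\bar F$ changes by at most $r/(2\tau d)\le1/40$. So on $\mathcal E$ we have $\bar F\le0.1$ throughout $[0,r]$.

**A fixed offset is rarely bad.** Call $u$ *bad* if $F(Uu)>0.3$.

If $k=d$, then $\tau=20r$. On $\mathcal E$, the Lipschitz bound then excludes every bad $u$ with $\|u\|\le r$.

If $k<d$, fix $u$ with $\|u\|\le r$ and condition on $W$. The two facts above give
$$\Pr[\mathcal E\text{ holds and }u\text{ is bad}]\le e^{-k}+\exp\big(-0.08(d-2)\tau^2/r^2\big)\le2e^{-k}.$$

**Adaptivity.** Fix the adversary's private coins. As long as all outputs equal $Z^*$, it receives the same response every time. Its queries, up to and including the first one with a different output, are therefore determined by this response and the $b$ leaked bits. They lie in a fixed set of at most $2^bmT$ points.

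If $k<d$, the probability that $\mathcal E$ holds and one of these offsets is bad is at most $2^bmT\cdot2e^{-k}\le2\delta$. If $k=d$, no offset is bad on $\mathcal E$, whatever the adversary knows.

Finally, the jitter is fresh in each round. At an offset that is not bad, Hoeffding's inequality shows that $Z(Ux)$ misses a strict majority with probability at most $e^{-0.08N}\le\delta/T$. The total failure probability is at most $20\,\mathbb EV+3\delta$.

The running time is that of $N$ evaluations of $Z$ and two rotations. $\square$

### B.3 Proof of Theorem 6

We assume $\varepsilon<1/10$ and prove the statement with $O(\varepsilon)$ in place of $\varepsilon$. Rescale so that $\sigma=\sqrt d$. Set
$$p'=\varepsilon p,\qquad j=\Big\lceil\frac{\log(1/\varepsilon)}{p'}\Big\rceil,\qquad\kappa_1=(1+7\varepsilon)\log\frac1p,\qquad\kappa=(1+8\varepsilon)\log\frac1p.$$
Define $R$ by $\Phi(-\kappa/R)=\log(1/\varepsilon)/T$. Then $R\sim\kappa/\sqrt{2\log T}$ as $T\to\infty$.

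**The instance and the attack.** Tile $\mathbb R^d$ by cubes of diameter $\varepsilon d$, indexed by their centers $z$. Include each cube in $A$ independently with probability $p'$.

The adversary submits $x+u_t$, with independent $u_t\sim\mathcal N(0,R^2I)$. All offsets have norm at most $(1+\varepsilon)R\sigma$, except with probability $Te^{-\varepsilon^2d/2}\le\varepsilon$. This is the claimed radius. The actual adversary replaces longer offsets by zero, which costs at most $\varepsilon$ in success probability.

Fix the key. Let $K_z(y)$ be the probability that $\psi(y)$ lies in cube $z$ and within distance $d$ of $y$. Put
$$q_z(x)=\mathbb EK_z(x+u_1),\qquad q=\sum_zq_z,\qquad D_z=\min\big\{\kappa,\ \max\{0,-R\,\Phi^{-1}(q_z)\}\big\}.$$
The average of $q(x)$ over keys is at least $a$. Each $D_z$ is 1-Lipschitz by Section 2.1.

The function $K_z$ vanishes outside $\mathcal B_{(1+\varepsilon)d}(z)$. Comparing this ball with a halfspace, and using $\kappa\le\varepsilon d$, shows that $D_z=\kappa$ outside $\mathcal B_{(1+2\varepsilon)d}(z)$.

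Call $x$ *protected* if at most $j$ cubes have $D_z(x)<\kappa$, and some cube has $q_z(x)\ge\varepsilon^2p'$.

**The attack succeeds at unprotected points.** Let $x$ be unprotected, with $q(x)\ge\varepsilon$. Let $q_A$ be the sum of $q_z(x)$ over the cubes in $A$. If $q_A\ge\log(1/\varepsilon)/T$, the attack succeeds with probability at least $1-\varepsilon$. There are two cases.

- More than $j$ cubes have $q_z(x)>\log(1/\varepsilon)/T$. Then $A$ contains one of them, except with probability $(1-p')^j\le\varepsilon$.
- Every $q_z(x)$ is below $\varepsilon^2p'$. Then $q_A$ has mean $p'q(x)$ and variance at most $\varepsilon^2p'^2q(x)$. By Chebyshev's inequality, $q_A\ge\varepsilon p'/2$ except with probability $4\varepsilon$. This suffices for large $T$.

Hence, for every key and every $x$, the success probability averaged over $A$ is at least
$$q(x)-\mathbb I[x\text{ is protected}]-5\varepsilon. \tag{7}$$

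**Protected points are rare.** We show that otherwise there would be functions with bounded support and impossibly small gradients. Put $\beta=1-3\varepsilon$ and $\eta=e^{-\beta\kappa_1}\le p^{1+\varepsilon}$. Let $\Delta(x)$ be the $(j+1)$-st smallest of the numbers $D_z(x)$. It is 1-Lipschitz. Define
$$w_z=(e^{-\beta D_z}-\eta)_+,\qquad S=\sum_zw_z,\qquad v_z=\frac{w_z}{\max\{S,1/2\}},\qquad\zeta=\frac{(\Delta-\kappa_1)_+}{\kappa-\kappa_1}.$$
Let $G_z=\zeta v_z$ and $G=\sum_zG_z\le1$. These sums are locally finite.

At a protected point, $\zeta=1$. Some cube there also has $D_z\le R|\Phi^{-1}(\varepsilon^2p')|\le0.1$ for large $T$, so $S>1/2$. Thus $G=1$ at every protected point.

We now bound the gradients almost everywhere. Where $\zeta>0$, at most $j$ of the $w_z$ are positive. For these, write
$$\nabla w_z=-\beta w_zn_z+e_z,\qquad n_z=\nabla D_z,\quad\|n_z\|\le1,\quad\|e_z\|\le\eta.$$
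Where $S\le1/2$, this gives $\sum_z\|\nabla v_z\|\le\beta\sum_zv_z+2j\eta$.

Where $S>1/2$, the $v_z$ sum to one. With $\bar n=\sum_zv_zn_z$, we have
$$\nabla v_z=-\beta v_z(n_z-\bar n)+\frac{e_z-v_z\sum_ye_y}S.$$
By Cauchy–Schwarz, $\sum_zv_z\|n_z-\bar n\|\le(1-\|\bar n\|^2)^{1/2}\le1$. So here $\sum_z\|\nabla v_z\|\le\beta+4j\eta$.

Combining the two cases with the bound on $\nabla\zeta$ gives, for $p\le p_0(\varepsilon)$,
$$\sum_z\|\nabla G_z\|\ \le\ \beta G+4j\eta+\frac1{\varepsilon\log(1/p)}\ \le\ (1-3\varepsilon)G+\frac{\varepsilon^2}2. \tag{8}$$

On the other hand, $G_z$ is Lipschitz and is supported in $\mathcal B_{(1+2\varepsilon)d}(z)$. Integration by parts gives
$$d\int G_z=-\int\langle x-z,\nabla G_z\rangle\le(1+2\varepsilon)d\int\|\nabla G_z\|.$$
Hence $\int\|\nabla G_z\|\ge(1-2\varepsilon)\int G_z$.

Let $\mathcal C$ be a large box, and let $\mathcal C^+$ be its $3d$-neighborhood. Sum the last inequality over all $z$ for which the support of $G_z$ meets $\mathcal C$. Then (8) gives
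$$\varepsilon\int_{\mathcal C}G\ \le\ \frac{\varepsilon^2}2|\mathcal C|+|\mathcal C^+\setminus\mathcal C|.$$
For a large enough box, chosen independently of the key, at most an $\varepsilon$ fraction of $\mathcal C$ is therefore protected.

**Fixing the instance.** Average (7) over keys and over uniform $x\in\mathcal C$. After accounting for long offsets, the attack succeeds with probability at least $a-7\varepsilon$.

For each $x$, the mean of $\Pr[\psi(x)\in A]$ over $A$ is at most $\varepsilon p$. By Markov's inequality, it exceeds $p$ with probability at most $\varepsilon$. Also, $x\in A$ with probability at most $\varepsilon$. Some pair $(x,A)$ avoids both events and has success probability at least $a-9\varepsilon$. $\square$

## C Related Works

**Single-pass certificates.** The failure set anchored at the clean point, and the use of concavity to combine smoothing with conformal risk control, are from Zargarbashi et al. (2026). Corollary 5 follows their argument with a new bound for retries.

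**Persistent adversaries.** Lucas et al. (2023) showed that repeated queries defeat randomized defenses, and argued for deterministic ones. Głuch and Urbanke (2019) used random partitions of the input space to make black-box classifiers robust. Their work is the closest precedent for sending nearby inputs to a common answer. Stateful defenses (Chen et al., 2020) compare each query with earlier ones, and fall outside Theorem 6.

**Correlated sampling and partitions.** The sampler of Section 3.1 is the Poisson functional representation (Li and El Gamal, 2018) with a time cutoff. The agreement bound $(1-\mathrm{TV})/(1+\mathrm{TV})$ is classical; see Angel and Spinka (2019). Random partitions with Euclidean separation probabilities go back to Charikar et al. (1998). Adding squared Hellinger distances before rounding is the idea behind Raz (2008), Barak et al. (2008) and the spherical cubes of Kindler et al. (2008), who also use a sine-squared profile. These constructions round in the full product space, at exponential cost. Hopkins et al. (2024) tie efficient replicable estimation to efficient isoperimetric tilings, and note that no such tilings were known.

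**Weighted lists.** Merging particle populations along a tree is the structure of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). Weights proportional to $1/t$ are nearly invariant under rescaling, a fact also exploited by embezzling states (van Dam and Hayden, 2003). To our knowledge, the new ingredients here are the unbiased sparsification of Lemma 2, the almost linear-time coupling that it yields, and the matching upper and lower bounds for retries.
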